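\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\g}{\overline{\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\Large Aggregating Any Class of Experts with Quadratic Loss:\\[1mm]
Unknown Finite Variance Is No Harder than a Known Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study online aggregation under the quadratic loss when the class of experts is arbitrary and the outcomes are unbounded. An expert is a function $f$ from a set $\mathcal{X}$ of signals to a separable Hilbert space $\HH$, and $\F$ is any nonempty set of experts. In round $t=1,\dots,T$ nature shows a signal $x_t$, which determines the predictions $\gamma_t^f=f(x_t)$. The player answers with $\g_t\in\HH$, and nature draws an outcome $\omega_t\in\HH$. The losses are $h_t=\|\omega_t-\g_t\|^2$ and $l_t^f=\|\omega_t-\gamma_t^f\|^2$. The signal and the law of the outcome may depend on the past in any way. Let $\E_t$ be the conditional expectation just before $\omega_t$ is drawn. Our only assumption is that
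\begin{equation}\label{moment}
\E_t\|\omega_t\|^2\le m^2,\qquad t=1,\dots,T,
\end{equation}
for some $m>0$ which the player does not know. The regret to expert $f$ is
\[
R_t(f)=\sum_{s=1}^t\E_s(h_s-l_s^f),\qquad R(f)=\max_{0\le t\le T}R_t(f).
\]
We compare it with the minimax regret of the game with a known bound $B$,
\[
V_T(B)=\inf\ \sup\ \sum_{t=1}^n(h_t-l_t^f)\ \in[0,TB^2].
\]
Here the infimum is over the player's strategies, and the supremum is over $0\le n\le T$, $f\in\F$ and all sequences with $\|\omega_t\|\le B$. All strategies in this paper are deterministic.

Prediction of individual sequences is the case of non-random signals and outcomes. Then $m=\max_t\|\omega_t\|$, and $\sup_fR_T(f)$ is the usual regret to the best expert. Online regression with heavy-tailed noise and functional forecasting are other cases, and $\sup_f\E R_T(f)$ is what is usually called the pseudo-regret. Some averaging over the noise is unavoidable. Indeed, let the $\omega_t$ be independent, equal to $\sqrt T$ with probability $1/T$ and to $0$ otherwise, and let expert $t$ predict $\sqrt T$ in round $t$ and $0$ in the other rounds. These $T$ experts have $V_T(B)=O(B^2\ln T)$, but every player has $\E\max_f\sum_t(h_t-l_t^f)\ge(1-1/e)T-1$.

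For $N$ experts, exponential weights give $V_T(B)=O(B^2\ln N)$ \cite{cbl}. Korotin, V'yugin and Burnaev \cite{kvb} obtain regret $O(\max_{t,f}l_t^f\cdot(\ln N+1))$ with no bound given in advance, and Gerchinovitz \cite{gerch} adapts to the largest outcome in sparse regression. Under \eqref{moment}, however, the largest loss may be of order $m^2T$. Moulin, Esposito and van der Hoeven \cite{moulin} avoid this term. For $N$ real-valued experts bounded by $Y$ they get pseudo-regret $O((Y^2+m^2)\ln(NT))$. Shibukawa and Ito \cite{si} find the optimal rates for finitely many experts with heavy-tailed linear losses. General real-valued classes are studied by Rakhlin and Sridharan \cite{rs} and by Jia, Polyanskiy and Rakhlin \cite{jpr}, whose upper and lower bounds on $V_T(B)$ match up to logarithmic factors under polynomial entropy growth. It is remarked in \cite{rs} that the upper bounds extend to sub-Gaussian outcomes at the price of a factor $\ln T$.

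We prove that neither heavy tails nor ignorance of their scale make the problem harder, whatever the class. For every $\F$, $T$ and $\delta$ we construct a strategy which does not use $m$ and guarantees, for each $f\in\F$,
\begin{equation}\label{main}
R(f)\le V_T(300m)+O\big(m^2\ln(2/\delta)\big)
\end{equation}
both with probability $1-\delta$ and in expectation (Theorem~\ref{th-main}). Throughout, $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants. Individual sequences show that no strategy can guarantee less than $V_T(m)$. For real-valued experts bounded by $m/2$ we also prove $V_T(300m)=O(V_T(m))$ (Theorem~\ref{th-doubling}). As a result, \eqref{main} is optimal up to an absolute constant for every nondegenerate class of this kind, and the offset Rademacher complexity of \cite{rs} determines the optimal regret with no logarithmic gap (Theorem~\ref{th-opt}).

Thus any upper bound on $V_T$ becomes a high-probability bound under \eqref{moment}. For example, the rates $T^{p/(p+2)}$ ($p<2$) and $T^{1-1/p}$ ($p>2$) of \cite[Theorem 1]{rs} for sequential entropy growing with exponent $p$ need only two moments. For $N$ arbitrary, possibly unbounded, experts we get $O(m^2\ln(2N/\delta))$. Subtracting the first expert's prediction from all predictions and outcomes, we may take for $m^2$ any bound on $\E_tl_t^1$. On individual sequences this gives $O(\max_tl_t^1\cdot(\ln N+1))$, which contains the bound of \cite{kvb}.

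The result has two limitations. The strategy is not computationally efficient. Also, the exceptional event in \eqref{main} may depend on $f$. This is immaterial for pseudo-regret, for finite classes, and when $x_t$ and $\E_t\omega_t$ are non-random. We take the measurability of the strategy for granted. It holds if $\mathcal X$ is countable and $\g_t$ below is the first suitable point of a fixed dense sequence.

We begin with a strategy which is given a scale $M\ge m$. Fix $\rho\ge0$ and put
\begin{gather*}
\eps=10^{-3},\qquad\lambda=\eps/M^2,\qquad\eta=24\lambda^2M^2=24\eps\lambda,\\
U(z,\Delta)=\big(\tfrac{\eta}{2}+3\lambda^2\|z\|^2\big)\big(\|\Delta\|^2+\rho\big),\\
K(z,\Delta)=\max\big\{\tfrac12,\ 1+\lambda\ip{z}{\Delta}-U(z,\Delta)\big\}
\end{gather*}
for $z,\Delta\in\HH$. Since $y-3y^2\le\frac1{12}$, we have $\frac12\le K\le\frac{13}{12}$. Weights are bounded functions $W:\F\to[0,\infty)$. An \emph{$(M,\rho)$-potential} is a finite, monotone, subadditive and positively homogeneous functional $Z$ on weights such that
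\begin{equation}\label{sym}
Z\big(W\,K(z,\Delta)\big)+Z\big(W\,K(-z,\Delta)\big)\le2Z(W)
\end{equation}
for all $W$, all $z\in\HH$ and all functions $\Delta(f)=f(x)-\gamma$ with $x\in\mathcal X$, $\|\gamma\|\le M$.

\begin{algorithm}[!htb]
\SetKwInOut{Input}{Parameters}
\Input{horizon $T$, scale $M$, number $\rho$, an $(M,\rho)$-potential $Z$.}
$W_0\leftarrow1$; $\alpha\leftarrow1/(21T)$\;
\For{$t=1,\dots,T$}{
 Observe $x_t$; let $J_t(\gamma)=Z\big(f\mapsto W_{t-1}(f)\exp(-\eta\|\gamma_t^f-\gamma\|^2)\big)$\;
 Predict $\g_t$ such that $\|\g_t\|\le M$ and $(1+\alpha^2)J_t(\g_t)\ge\sup_{\|\gamma\|\le M}J_t(\gamma)$\;
 Observe $\omega_t$; $z_t\leftarrow\omega_t-\g_t$; $\Delta_t(f)\leftarrow\gamma_t^f-\g_t$\;
 $W_t\leftarrow W_{t-1}\cdot\exp(-\eta\|\Delta_t\|^2)\cdot K(z_t,\Delta_t)$\;
}
\caption{aggregation at a given scale.}
\label{alg-known}
\end{algorithm}

The update is that of Prod \cite{prod} with a quadratic correction and a floor, in the spirit of Catoni's truncation \cite{catoni}. The floor prevents a single outlier from destroying the weight of a good expert. The prediction step resembles $Q$-aggregation \cite{drz}, with the sum of the weights replaced by $Z$.

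Below, $\xi,\xi',\xi''$ denote variables of the form $\max_t\ln S_t$, where $S_t$ is a positive supermartingale with $S_0=1$. They are nonnegative. By Ville's inequality $\mathbb P(\xi>u)\le e^{-u}$, and so $\E\xi\le1$.

\begin{lemma}\label{lem-known}
Let $m\le M$, $f\in\F$, $\pi>0$, and suppose that $Z(W)\ge\pi W(f)$ for all $W$. In Algorithm~\ref{alg-known} the process $Z(W_t)e^{-(\eta\rho+1/T)t}$ is a supermartingale, and
\[
R(f)\le\frac2\lambda\Big(\ln\frac{Z(1)}{\pi}+5\eta\rho T+1+\xi+\xi'\Big).
\]
\end{lemma}
\begin{proof}
Fix a round. Write $W=W_{t-1}$, $\Delta=\Delta_t$, $z=z_t$, $v=\E_tz$ and $W'=We^{-\eta\|\Delta\|^2}$. We have $\E_t\|z\|^2\le4M^2$, hence
\begin{equation}\label{meanU}
\E_tU(z,\Delta)\le\eta(\|\Delta\|^2+\rho).
\end{equation}
The functional $A\mapsto Z(\max\{A,0\})$ is sublinear on bounded functions $A:\F\to\mathbb R$. By the Hahn--Banach theorem it dominates a linear functional $p$ with $p(W')=Z(W')$. This $p$ is positive, since $p(-A)\le0$ for $A\ge0$. Put $P[\varphi]=p(W'\varphi)/Z(W')$ whenever $W'\varphi$ is bounded. Then $P$ is linear and positive, $P[1]=1$, and $P$ does not depend on $\omega_t$. The map $z\mapsto P[\ip z\Delta]$ is linear and continuous, because $W'\|\Delta\|$ is bounded. From $W'(1+\eta\|\Delta\|^2)\le W$ we get
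\begin{equation}\label{gain}
Z(W')\big(1+\eta P[\|\Delta\|^2]\big)\le Z(W).
\end{equation}
The point $\g_t+\alpha v$ lies between $\g_t$ and $\E_t\omega_t$, so its norm is at most $M$. By the choice of $\g_t$,
\begin{align*}
1+\alpha^2\ge\frac{J_t(\g_t+\alpha v)}{J_t(\g_t)}&\ge P\big[e^{2\eta\alpha\ip v\Delta-\eta\alpha^2\|v\|^2}\big]\\
&\ge1+2\eta\alpha P[\ip v\Delta]-4\eta\alpha^2M^2.
\end{align*}
Therefore $\lambda P[\ip v\Delta]\le\alpha(1+96\eps^2)/(48\eps)\le1/T$. Next, \eqref{sym} gives
\[
Z(W_t)\le2Z(W')-p\big(W'K(-z,\Delta)\big)\le Z(W')\big(1+\lambda P[\ip z\Delta]+P[U(z,\Delta)]\big).
\]
We take the expectation and use \eqref{meanU}, \eqref{gain} and $Z(W')\le Z(W)$. This yields $\E_tZ(W_t)\le Z(W)(1+1/T+\eta\rho)$, which is the first claim.

Now consider the fixed expert $f$ and write $\Delta=\Delta_t(f)$. The function $\psi(y)=1/\max\{\frac12,1+y\}$ is $4$-Lipschitz and satisfies $\psi(y)\le1-y+2y^2$ on $\mathbb R$. Hence $1/K\le1-\lambda\ip z\Delta+2\lambda^2\ip z\Delta^2+4U$. By \eqref{meanU} and $8\lambda^2M^2=\eta/3$,
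\[
\E_t\frac{W_{t-1}(f)}{W_t(f)}\le\exp\Big(-\lambda\ip v\Delta+\tfrac{16}3\eta\|\Delta\|^2+4\eta\rho\Big).
\]
Since $\frac{16}3\eta\le\frac\lambda2$ and $\E_t(h_t-l_t^f)=2\ip v\Delta-\|\Delta\|^2$, the process $\exp(\frac\lambda2R_t(f)-4\eta\rho t)/W_t(f)$ is a supermartingale. So for all $t\le T$
\begin{gather*}
\tfrac\lambda2R_t(f)\le\ln W_t(f)+4\eta\rho T+\xi,\\
\ln\big(\pi W_t(f)\big)\le\ln Z(W_t)\le\ln Z(1)+\eta\rho T+1+\xi'.
\end{gather*}
These two inequalities give the second claim.
\end{proof}

If $\F$ is countable and $\pi$ is a probability distribution on it, then $Z(W)=\sum_f\pi(f)W(f)$ is an $(M,0)$-potential. Indeed, $K(z,\Delta)+K(-z,\Delta)$ either equals $2-2U$ or is at most $\frac12+\frac{13}{12}$.

The key step is that every class has a potential whose size is controlled by the bounded game. It is a weighted sum of Shtarkov's type \cite{shtarkov} on trees, used as a relaxation in the sense of \cite{rss}. To check \eqref{sym}, we imitate one large outcome by a random walk of bounded outcomes at the same signal, as in the Skorokhod embedding.

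\begin{lemma}\label{lem-pot}
Let $V=V_T(150M)$ and $\rho=V/T$. There is an $(M,\rho)$-potential such that $Z(W)\ge\sup_fW(f)$ and $Z(1)\le e^{\eta V}$.
\end{lemma}
\begin{proof}
Put $\beta=(2\eta)^{-1/2}<145M$. Consider a finite binary tree whose leaves may have different depths. Label its inner nodes by triples $(x,\mu,u)$ with $x\in\mathcal X$, $\|\mu\|\le M$, $\|u\|\le1$. Walk from the root to a leaf using independent fair signs. A step with sign $\sigma$ from the node $(x,\mu,u)$ produces the outcome $\omega=\mu+\sigma\beta u$, of norm at most $150M$, and the factor
\[
\exp\big(\eta(\|\omega-\mu\|^2-\|\omega-f(x)\|^2-\rho)\big).
\]
Let $\Lambda(f)$ be the product of these factors along the path. Define
\[
Z(W)=\sup_{\text{trees}}\ \E\sup_{f\in\F}W(f)\Lambda(f).
\]
This functional is monotone, subadditive and positively homogeneous. The tree without inner nodes gives $Z(W)\ge\sup_fW(f)$.

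To bound $Z(1)$, fix a tree and $\zeta>0$. Take a strategy with regret at most $V+\zeta$ in the game with bound $150M$. Run it along the path, restarting it every $T$ steps, and let $a_i$ be its prediction at step $i$. On a path of length $n$ its regret is at most $\lceil n/T\rceil(V+\zeta)\le V+\rho n+\zeta n$. Hence
\[
\sup_f\Lambda(f)\le e^{\eta(V+\zeta n)}\prod_{i=1}^n\exp\big(\eta(\|\omega_i-\mu_i\|^2-\|\omega_i-a_i\|^2)\big).
\]
The $i$-th factor has conditional mean $\cosh(2\eta\beta\ip{u_i}{a_i-\mu_i})e^{-\eta\|a_i-\mu_i\|^2}$. This is at most $1$, because $\cosh y\le e^{y^2/2}$ and $2\eta\beta^2=1$. So the product has mean at most $1$. Letting $\zeta\to0$ for the fixed tree, we obtain $Z(1)\le e^{\eta V}$. In particular, $Z$ is finite. Attaching nearly optimal trees to the leaves of a given tree shows that
\begin{equation}\label{graft}
\E Z(W\Lambda)\le Z(W)\quad\text{for every tree.}
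\end{equation}

It remains to prove \eqref{sym}. For $z=0$ it follows from $K\le1$. For $z\ne0$ take the complete tree of depth $s=\lceil6\lambda^2\|z\|^2/\eta\rceil$ with every node labelled by $(x,\gamma,u)$, where $u=z/\|z\|$. If $S$ is the sum of the $s$ signs, then
\[
\Lambda=\exp\big(2\eta\beta S\ip u\Delta-s\eta(\|\Delta\|^2+\rho)\big)\ge1+2\eta\beta S\ip u\Delta-2U(z,\Delta).
\]
By H\"older's inequality $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{s/3}$. Thus $\tau=\lambda\|z\|/(\eta\beta\E|S|)\le1$. The variables $\varphi_\pm=1\pm\tau\operatorname{sign}S$ are nonnegative, have mean $1$ and sum to $2$. We get $\E[\varphi_\pm\Lambda]\ge\max\{0,\,1\pm2\lambda\ip z\Delta-2U(z,\Delta)\}$, that is,
\[
K(\pm z,\Delta)\le\tfrac12+\tfrac12\E[\varphi_\pm\Lambda].
\]
By monotonicity, sublinearity and \eqref{graft}, the left side of \eqref{sym} is at most $Z(W)+\frac12\E[(\varphi_++\varphi_-)Z(W\Lambda)]\le2Z(W)$.
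\end{proof}

Since $12\eta/\lambda<1$, the two lemmas show that for $m\le M$ Algorithm~\ref{alg-known} with this potential satisfies
\begin{equation}\label{known}
R(f)\le V_T(150M)+2000M^2(1+\xi+\xi').
\end{equation}

We now remove the knowledge of the scale. For each $i\in\mathbb Z$, \emph{copy $i$} is Algorithm~\ref{alg-known} with $M=2^i$ and the potential of Lemma~\ref{lem-pot}, run from the first round. Its predictions are denoted by $\gamma_t^i$. The \emph{master of level $k$} is Algorithm~\ref{alg-known} which treats the copies as its experts, with $M=2^k$, $\rho=0$ and $Z(W)=\sum_i\frac132^{-|i-k|}W(i)$. With $\g_t$ the player's actual prediction, put
\[
L=5+\ln\frac1\delta,\qquad b_j=\frac{4^j}{\eps},\qquad n_t^{j,i}=\min\Big\{1,\frac{\|\omega_t\|^2\|\gamma_t^i-\g_t\|^2}{b_j^2}\Big\}.
\]
We say that level $k\in\mathbb Z$ \emph{fails} on a set $I$ of rounds if for some integers $i\ge j\ge k$
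\begin{equation}\label{test}
\sum_{t\in I}\Big(n_t^{j,i}-3\eps\,2^{k-j}\,\frac{\|\gamma_t^i-\g_t\|^2}{b_j}\Big)>L+i-j.
\end{equation}

\begin{algorithm}[!htb]
\SetKwInOut{Input}{Parameters}
\Input{horizon $T$, class $\F$, confidence parameter $\delta\in(0,1)$.}
$k_1\leftarrow-\infty$\;
\For{$t=1,\dots,T$}{
 Observe $x_t$ and obtain the predictions $\gamma_t^i$ of the copies\;
 Predict $\g_t=0$ if $k_t=-\infty$; otherwise follow the master of level $k_t$\;
 Observe $\omega_t$; update the copies and the current master\;
 Reject every level which fails on $\{1,\dots,t\}$\;
 If $k_t>-\infty$, also reject $k_t$ when it fails on $\{s\le t:k_s=k_t\}$ or when its master has $Z(W)>e^{L+1}$\;
 $k_{t+1}\leftarrow\max\big(\{k_t\}\cup\{k+1:k\text{ is rejected}\}\big)$\;
 If $k_{t+1}>k_t$, start the master of level $k_{t+1}$ with $W=1$\;
}
\caption{aggregation at an unknown scale.}
\label{alg-main}
\end{algorithm}

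The level never decreases, and the rounds with $k_t=k$ form \emph{epoch $k$}. The tests play a role similar to that of the truncated quadratic scale statistics in \cite{si}. The maximum defining $k_{t+1}$ exists. Indeed, \eqref{test} on $\{1,\dots,t\}$ forces $i-j<t$, so $\|\gamma_s^i\|\le2^{j+t}$, and then $\sum_{s\le t}n_s^{j,i}<L$ for all large $j$.

\begin{theorem}\label{th-main}
There is an absolute constant $C$ such that for every class $\F$, every $m>0$, every nature satisfying \eqref{moment} and every $f\in\F$, Algorithm~\ref{alg-main} has
\[
R(f)\le V_T(300m)+Cm^2\ln(2/\delta)
\]
with probability at least $1-\delta$. The same bound holds for $\E R(f)$.
\end{theorem}
\begin{proof}
Let $\kappa$ be the integer with $m\le2^\kappa<2m$, so that $b_\kappa=O(m^2)$. Copy $\kappa$ satisfies \eqref{known}. It is therefore enough to bound the regret to this copy. We show that levels above $\kappa$ are unlikely, and then that all the other levels together cost $O(b_\kappa L)$.

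Let $i\ge j\ge k\ge\kappa$, $D_t=\|\gamma_t^i-\g_t\|^2/b_j$ and $p=1+(j-\kappa)\ln2$. By \eqref{moment}, $\E_tn_t^{j,i}\le\eps4^{\kappa-j}D_t$. As $n_t^{j,i}\in[0,1]$,
\[
\E_te^{pn_t^{j,i}}\le1+e^p\,\E_tn_t^{j,i}\le\exp(e\eps2^{\kappa-j}D_t)\le\exp(p\cdot3\eps2^{k-j}D_t).
\]
Consider the intervals $I$ that begin right after a given stopping time. By Ville's inequality, \eqref{test} holds on one of them with conditional probability at most $e^{-p(L+i-j)}\le e^{-L}2^{-L(j-\kappa)}e^{-(i-j)}$. Summing over $i$ and $j$, level $k$ fails on one of them with conditional probability at most $2e^{-L}2^{-L(k-\kappa)}$. By Lemma~\ref{lem-known}, a master of level $k\ge\kappa$, once started, ever has $Z(W)>e^{L+1}$ with conditional probability at most $e^{-L}$.

If a level $k\ge\kappa$ fails on $I$, then so does $\kappa$. Hence the level can exceed $\kappa$ only if $\kappa$ is rejected, which has probability at most $5e^{-L}\le\delta/4$. Let $q_k$ be the probability that level $k$ is used. Level $k$ is entered only when $k-1$ is rejected. So for $k>\kappa$
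\[
q_k\le2e^{-L}2^{-L(k-1-\kappa)}+3e^{-L}q_{k-1},
\]
and $q_k\le16^{\kappa-k}$ by induction. By Lemma~\ref{lem-known}, given that epoch $k>\kappa$ starts, the largest regret to copy $\kappa$ accumulated in it has mean at most $2b_k(\ln(3\cdot2^{k-\kappa})+3)$. Multiplying by $q_k$ and summing, the epochs above $\kappa$ contribute $O(b_\kappa)$ in expectation.

We turn to the rounds with $k_t\le\kappa$, which form an initial segment. Fix a round $t_0$ in it. All sums over rounds below are restricted to $t\le t_0$. Put
\[
z_t=\omega_t-\g_t,\quad\Delta_t=\gamma_t^\kappa-\g_t,\quad r_t=\|z_t\|\|\Delta_t\|,\quad g_t=\ip{z_t}{\Delta_t}\mathbf 1\{r_t\le b_\kappa\}.
\]
Let $Q=\sum_t\|\Delta_t\|^2$, and let $Q_k$ be the part of this sum coming from epoch $k$. We first bound $\sum_tg_t$ on every sample path.

Consider a round of epoch $k\le\kappa$. Let $G_t$ be the factor by which the master multiplies the weight of copy $\kappa$, and let $\nu_t^j=\min\{1,r_t^2/b_j^2\}$. We claim that
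\begin{equation}\label{round}
g_t\le b_k\ln G_t+48\eps\|\Delta_t\|^2+7\sum_{j=k}^\kappa b_j\nu_t^j,
\end{equation}
where $b_k$ and $b_k\ln G_t$ are read as $0$ for $k=-\infty$. The master has $\lambda=1/b_k$ and $\eta=24\eps/b_k$. The function $y\mapsto\ln\max\{\frac12,1+y\}$ is $2$-Lipschitz and is at least $y-y^2$. So for finite $k$
\[
b_k\ln G_t\ge\ip{z_t}{\Delta_t}-7r_t^2/b_k-48\eps\|\Delta_t\|^2.
\]
This gives \eqref{round} when $r_t\le b_k$ (for $k=-\infty$ this case is trivial). Otherwise we use the floor, which gives $b_k\ln G_t\ge-b_k-24\eps\|\Delta_t\|^2$. If $r_t>b_\kappa$, then $g_t+b_k=b_k\le b_\kappa\nu_t^\kappa$. If $b_j<r_t\le b_{j+1}$ with $k\le j<\kappa$, then $g_t+b_k\le5b_j=5b_j\nu_t^j$. This proves \eqref{round}. Since $\|\g_t\|\le2^k$, we have $\nu_t^j\le2n_t^{j,\kappa}+2\eps4^{k-j}\|\Delta_t\|^2/b_j$. Thus
\begin{equation}\label{round2}
g_t\le b_k\ln G_t+67\eps\|\Delta_t\|^2+14\sum_{j=k}^\kappa b_jn_t^{j,\kappa}.
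\end{equation}

At the start of each round of epoch $k$ the master has $Z(W)\le e^{L+1}$, and $G_t\le\frac{13}{12}$. So the weight of copy $\kappa$ never exceeds $\frac{13}4\,2^{\kappa-k}e^{L+1}$ in that epoch. The first terms in \eqref{round2} therefore sum to at most $\sum_{k\le\kappa}b_k(L+3+\kappa-k)=O(b_\kappa L)$.

For the last terms, fix $j\le\kappa$ and put $d=\kappa-j$. Split the rounds with $k_t\le j$ into the initial segment on which $k_t\le j-d$ and the $d$ epochs $k=j-d+1,\dots,j$. Remove the last round from each nonempty part. Level $j-d$ does not fail on what remains of the initial segment, and level $k$ does not fail on what remains of epoch $k$, since otherwise the removed round would have had a higher level. Applying this to \eqref{test} with $i=\kappa$, we get
\[
b_j\sum_{t:\,k_t\le j}n_t^{j,\kappa}\le4^{-d}b_\kappa(d+1)(L+d+1)+3\eps2^{-d}Q+3\eps\sum_{k=j-d+1}^j2^{k-j}Q_k.
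\]
The sum of the right side over $j\le\kappa$ is at most $O(b_\kappa L)+12\eps Q$. Altogether,
\begin{equation}\label{pathwise}
\sum_tg_t\le O(b_\kappa L)+235\eps Q.
\end{equation}

Finally, put $v_t=\E_tz_t$. When $k_t\le\kappa$, we have $\E_tr_t^2\le4\eps b_\kappa\|\Delta_t\|^2$. We also have $|\ip{z_t}{\Delta_t}-g_t|\le\mathbf 1\{r_t>b_\kappa\}r_t^2/b_\kappa$ and $g_t^2\le\mathbf 1\{r_t\le b_\kappa\}r_t^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\E_te^{-g_t/b_\kappa}\le1-\frac{\ip{v_t}{\Delta_t}}{b_\kappa}+\frac{\E_tr_t^2}{b_\kappa^2}\le\exp\frac{4\eps\|\Delta_t\|^2-\ip{v_t}{\Delta_t}}{b_\kappa}.
\]
The corresponding supermartingale, stopped when the level exceeds $\kappa$, gives $\sum_t\ip{v_t}{\Delta_t}\le\sum_tg_t+4\eps Q+b_\kappa\xi''$ for all $t_0$ at once. By \eqref{pathwise} and $239\eps<\frac12$, the regret to copy $\kappa$ at time $t_0$ is
\[
2\sum_t\ip{v_t}{\Delta_t}-Q\le O\big(b_\kappa(L+\xi'')\big).
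\]

With probability at least $1-\delta$ the level never exceeds $\kappa$ and $\xi,\xi',\xi''\le\ln(4/\delta)$. Adding \eqref{known} gives the first claim. Taking expectations and adding the contribution of the epochs above $\kappa$ gives the second.
\end{proof}

It remains to compare $V_T(300m)$ with the lower bound $V_T(m)$. Like Ben-David, P\'al and Shalev-Shwartz \cite{bps}, we aggregate the runs of a strategy on imaginary outcomes. Here the law of the imaginary outcomes is tilted by the real ones.

\begin{theorem}\label{th-doubling}
Let $\HH=\mathbb R$ and $|f(x)|\le B_0/2$ for all $f$ and $x$. Then $V_T(B)\le32(B/B_0)^2\,V_T(B_0)$ for all $B\ge B_0$.
\end{theorem}
\begin{proof}
Rescale so that $B_0=2$, and put $\alpha=1/(8B^2)$. Fix $V>V_T(2)$ and a strategy with regret at most $V$ for outcomes in $[-2,2]$. After clipping, its predictions lie in $[-2,2]$. For $y\in\{-2,2\}^T$ let $a_t=a_t(y)$ be its prediction given the real signals $x_1,\dots,x_t$ and the imaginary outcomes $y_1,\dots,y_{t-1}$. Let $a_t'$ be the point of $[-1,1]$ nearest to $a_t$. For real outcomes $\omega_t\in[-B,B]$ put $g_t=\alpha(\omega_t-a_t)$, so that $|g_t|\le\frac18$.

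Define two laws of $y$ by the conditional mean of $y_t$ given $y_1,\dots,y_{t-1}$. It equals $a_t'+g_t$ under $P$ and $f(x_t)+g_t$ under $P_f$. Fix $n\le T$ and restrict both laws to $y_1,\dots,y_n$. Put $\Delta_t=f(x_t)-a_t$ and $Q=\E_{P_f}\sum_{t\le n}\Delta_t^2$. For two laws on $\{-c,c\}$ with means $\mu'$ and $\mu$,
\begin{equation}\label{chi}
\mathrm{KL}\le\chi^2=(\mu'-\mu)^2/(c^2-\mu^2).
\end{equation}
As $|f(x_t)-a_t'|\le|\Delta_t|$, the chain rule gives $\mathrm{KL}(P_f\|P)\le Q$.

The regret bound says that $\sum_{t\le n}(2(y_t-a_t)\Delta_t-\Delta_t^2)\le V$ for every $y$. Its expectation under $P_f$ is $Q+\E_{P_f}\sum_{t\le n}2g_t\Delta_t\le V$. Since $(\omega_t-a_t)^2-l_t^f\le2g_t\Delta_t/\alpha$, the cumulative loss $A_n=\sum_{t\le n}(\omega_t-a_t)^2$ satisfies
\[
\E_{P_f}A_n\le\sum_{t\le n}l_t^f+\frac{V-Q}\alpha.
\]

Let the player predict $\g_t=\E_P[a_te^{-\alpha A_{t-1}}]/\E_P[e^{-\alpha A_{t-1}}]$. This is a valid strategy, because the $P$-law of $y_1,\dots,y_{t-1}$ depends only on the first $t-1$ rounds. The function $a\mapsto e^{-\alpha(\omega_t-a)^2}$ is concave on $[-2,2]$, so $e^{-\alpha h_t}\ge\E_Pe^{-\alpha A_t}/\E_Pe^{-\alpha A_{t-1}}$. Telescoping and the Gibbs variational inequality give
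\[
\sum_{t\le n}h_t\le-\frac1\alpha\ln\E_Pe^{-\alpha A_n}\le\E_{P_f}A_n+\frac{\mathrm{KL}(P_f\|P)}\alpha\le\sum_{t\le n}l_t^f+8B^2V.
\]
Letting $V\to V_T(2)$ completes the proof.
\end{proof}

For the last statement recall the offset Rademacher complexity of \cite{rs},
\[
\mathfrak R_T(B)=\sup_{x,\mu}\ \E\sup_{f\in\F}\sum_{t=1}^T\Big(4B\sigma_t\big(f(x_t)-\mu_t\big)-\big(f(x_t)-\mu_t\big)^2\Big).
\]
Here the $\sigma_t$ are independent fair signs, and $x_t\in\mathcal X$ and $\mu_t\in[-B,B]$ are functions of $\sigma_1,\dots,\sigma_{t-1}$. Let $r_T(m,\delta)$ be the infimum of those $r$ for which some strategy, allowed to know $m$, has $\mathbb P(R(f)>r)\le\delta$ for every $f\in\F$ and every nature satisfying \eqref{moment}.

\begin{theorem}\label{th-opt}
Let $\HH=\mathbb R$ and $|f(x)|\le m/2$ for all $f$ and $x$. Then
\[
V_T(m)\le\mathfrak R_T(m)\le512\,V_T(m).
\]
Suppose also that $\delta\le1/100$ and that $T(f(x)-f'(x))^2\ge m^2\ln(1/\delta)$ for some $f,f'\in\F$ and $x\in\mathcal X$. Then
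\[
r_T(m,\delta)=\Theta\big(\mathfrak R_T(m)+m^2\ln(1/\delta)\big),
\]
and Algorithm~\ref{alg-main} attains this order without knowing $m$.
\end{theorem}
\begin{proof}
In the bounded game nature can extend any sequence by the outcomes $f(x_t)$ without decreasing the regret to $f$. So $V_T$ equals the fixed-horizon value of \cite{rs}. Lemma~4 of that paper, applied with the bounds $m$ and $4m$, gives $V_T(m)\le\mathfrak R_T(m)\le V_T(4m)$. By Theorem~\ref{th-doubling}, $V_T(4m)\le512V_T(m)$.

The upper bound on $r_T(m,\delta)$ follows from Theorems~\ref{th-main} and~\ref{th-doubling}. Non-random sequences give $r_T(m,\delta)\ge V_T(m)$. For the remaining term put $d=|f(x)-f'(x)|\le m$ and $n=\lceil m^2\ln(1/\delta)/(4d^2)\rceil\le T$. Let nature repeat the signal $x$ and draw independent outcomes $\pm m$ with mean $f(x)$ under $P$ and with mean $f'(x)$ under $P'$. By \eqref{chi}, over $n$ rounds
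\[
\mathrm{KL}(P\|P')\le\frac{4nd^2}{3m^2}\le\frac13\ln\frac1\delta+\frac43.
\]
Let $A$ be the event $\sum_{t\le n}(\g_t-f(x))^2\ge nd^2/4$. Under $P$ it means that $R_n(f)\ge nd^2/4$. Under $P'$ its complement implies $R_n(f')\ge nd^2/4$, because $(\gamma-f(x))^2+(\gamma-f'(x))^2\ge d^2/2$ for every $\gamma$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsy} states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. So one of these probabilities is at least $\frac14e^{-4/3}\delta^{1/3}>\delta$. Hence $r_T(m,\delta)\ge nd^2/4\ge m^2\ln(1/\delta)/16$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bps}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
\newblock Agnostic online learning.
\newblock In {\em Conference on Learning Theory}, 2009.

\bibitem{catoni}
O.~Catoni.
\newblock Challenging the empirical mean and empirical variance: a deviation study.
\newblock {\em Annales de l'IHP, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

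\bibitem{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{prod}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
\newblock Improved second-order bounds for prediction with expert advice.
\newblock {\em Machine Learning}, 66:321--352, 2007.

\bibitem{drz}
D.~Dai, P.~Rigollet, and T.~Zhang.
\newblock Deviation optimal learning using greedy $Q$-aggregation.
\newblock {\em The Annals of Statistics}, 40(3):1878--1905, 2012.

\bibitem{gerch}
S.~Gerchinovitz.
\newblock Sparsity regret bounds for individual sequences in online linear regression.
\newblock {\em Journal of Machine Learning Research}, 14:729--769, 2013.

\bibitem{jpr}
Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin.
\newblock A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity.
\newblock arXiv:2509.20618, 2025.

\bibitem{kvb}
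A.~Korotin, V.~V'yugin, and E.~Burnaev.
\newblock Online algorithm for aggregating experts' predictions with unbounded quadratic loss.
\newblock arXiv preprint, 2025.

\bibitem{moulin}
A.~Moulin, E.~Esposito, and D.~van der Hoeven.
\newblock When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses.
\newblock In {\em Advances in Neural Information Processing Systems}, 2025. arXiv:2506.01722.

\bibitem{rss}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
\newblock Relax and randomize: from value to algorithms.
\newblock In {\em Advances in Neural Information Processing Systems}, 2012.

\bibitem{rs}
A.~Rakhlin and K.~Sridharan.
\newblock Online nonparametric regression.
\newblock In {\em Conference on Learning Theory}, 2014. arXiv:1402.2594.

\bibitem{si}
Y.~Shibukawa and S.~Ito.
\newblock Prediction with expert advice under heavy-tailed losses.
\newblock arXiv:2610.14904, 2026.

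\bibitem{shtarkov}
Yu.~M. Shtarkov.
\newblock Universal sequential coding of single messages.
\newblock {\em Problems of Information Transmission}, 23(3):175--186, 1987.

\bibitem{tsy}
A.~B. Tsybakov.
\newblock {\em Introduction to Nonparametric Estimation}.
\newblock Springer, 2009.

\end{thebibliography}
\end{document}
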